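# Short Strings Do Not Distinguish Patterns That Combine Equality and Equal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Two non-erasing patterns can be tested for equivalence by substituting short strings for their variables. Length 1 suffices when variables are related by equality. Holte, Mousawi and Zilles showed that length 2 suffices when they are related by equal length, for alphabets of size at least 3.

We show that these results cannot be combined. For patterns using both relations, over any finite alphabet of size at least 2, no computable function of the pattern length bounds the substitution length required, and equivalence is undecidable. This answers a question of Nowotka and Wiedenhöft. Over an infinite alphabet, equivalence is coNEXP-complete, and the substitution length required is doubly exponential. The lower bounds hold already for terminal-free patterns that differ in a single equal-length constraint. They also hold when equal length is combined with reversal instead of equality.

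**Keywords:** relational pattern languages, equivalence problem, length constraints, non-clashing teaching

## 1. Introduction

A pattern (Angluin, 1980) is a string of terminal symbols and variables. Its language is obtained by substituting non-empty words for the variables, with repeated variables receiving equal words. Relational patterns (Geilke and Zilles, 2011) admit further relations between the substituted words, and several relations may be used in one pattern.

Holte et al. (2022) studied a standardized test for the equivalence of such patterns. Let $L^{(z)}(\pi)$ contain the words that $\pi$ generates when every variable receives a word of length at most $z$. Their Condition EQ demands that

> $\pi$ and $\pi'$ are equivalent whenever $L^{(z)}(\pi)\subseteq L(\pi')$ and $L^{(z)}(\pi')\subseteq L(\pi)$. (∗)

For the *equality* relation, (∗) holds with $z=1$ (Angluin, 1980). For the *equal-length* relation, Holte et al. proved (∗) with $z=2$ over alphabets of size at least 3. For *reversal*, they refuted $z=3$ over binary alphabets and conjectured that $z=2$ suffices for five or more letters. Mousawi and Zilles (2025) and Jansen et al. (2025) continued this work, again treating one relation at a time.

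This paper asks what remains of (∗) when equality and equal length occur in the same pattern. We call such patterns *mixed*. One might expect a small $z$ to suffice. By Angluin's argument, substitutions of length 1 already determine a mixed pattern's string of symbols, including its repeated variables. Only the length constraints remain to be compared.

The closest earlier work is that of Nowotka and Wiedenhöft (2024), who allow disjunctions of systems of linear inequalities on the lengths of variables. They proved that equivalence is undecidable in the erasing case, and in the non-erasing case if regular constraints are allowed as well. They left the non-erasing case with length constraints alone open. Mixed patterns are a special case of that setting, using only constraints of the form $|x|=|y|$.

Our contributions are as follows. Firstly, Section 5 shows that equivalence of mixed patterns is undecidable over every finite alphabet of size at least 2. Hence (∗) fails for every $z$, even if $z$ may be any computable function of the pattern length.

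Secondly, Section 6 shows that an infinite alphabet restores decidability, but not short tests. Equivalence is then coNEXP-complete, and the smallest $z$ that works for patterns of length at most $n$ lies between $2^{2^{\Omega(n)}}$ and $2^{2^{n^{O(1)}}}$.

In both settings, the lower bounds use terminal-free patterns that differ in one equal-length constraint. Section 3 draws consequences for machine teaching, Section 4 provides the construction common to both proofs, and Section 7 transfers the lower bounds to reversal combined with equal length.

Several ingredients are borrowed. Describing faulty computations by a list of patterns is the method behind the undecidability of inclusion (Jiang et al., 1995; Freydenberger and Reidenbach, 2010). Simulating terminals by variables follows Saarela (2020) and Nowotka and Wiedenhöft (2024). Our bookkeeping of lengths adapts the length tuples of Holte et al. The new ingredient is a way to make a single length constraint force a choice among tests, or force other variables to shrink.

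## 2. Preliminaries

The alphabet $\Sigma$ is finite or countably infinite and contains two distinct letters $0$ and $1$. We let $\mathbb N$ include zero. A *pattern* is a non-empty finite string of letters and variables. We express equality by repeating a variable. A pattern is *terminal-free* if it contains no letters.

A *substitution* $\theta$ maps each variable to a non-empty word and fixes all letters. The word $\theta(p)$ is an *instance* of $p$. A word *avoids* a set of patterns if none of its factors is an instance of a pattern in the set.

**Definition 1** *A* mixed pattern *is a pair $\pi=(p,R)$, where $p$ is a pattern and $R$ is a binary relation on its variables. Its length is $|p|$. Its* groups *are the classes of the equivalence relation generated by $R$. A substitution is* legal *if it assigns words of equal length to the variables of each group. The language $L(\pi)$ consists of the words $\theta(p)$ for legal $\theta$. Requiring in addition that $|\theta(x)|\le z$ for all variables $x$ defines $L^{(z)}(\pi)$.*

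Two mixed patterns are *equivalent* if their languages are equal. The *length of a group* under a legal substitution is the common length of its words.

**Definition 2** *For non-equivalent $\pi,\pi'$, let $z(\pi,\pi')$ be the least $z$ such that $L^{(z)}(\pi)\not\subseteq L(\pi')$ or $L^{(z)}(\pi')\not\subseteq L(\pi)$. Let $Z_\Sigma(n)$ be the maximum of $z(\pi,\pi')$ over all non-equivalent mixed patterns of length at most $n$.*

The maximum exists because, up to renaming of variables and letters, there are only finitely many such pairs. Thus $Z_\Sigma(n)$ is the least $z$ for which (∗) holds for mixed patterns of length at most $n$.

## 3. Learning-theoretic Implications of Long Substitutions

A system of *non-clashing teaching sets* (Kirkpatrick et al., 2019) assigns to each language a set of correctly labelled words, such that no two distinct languages are each consistent with the other's set. For equal length alone and $|\Sigma|\ge3$, Holte et al. obtained such sets using words of length at most twice the pattern length. Lower bounds on $Z_\Sigma$ exclude this for mixed patterns, even if negative examples are allowed.

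**Proposition 3** *In every system of non-clashing teaching sets for the mixed pattern languages, and for every $n\ge1$, the set of some language generated by a pattern of length at most $n$ contains a word of length at least $Z_\Sigma(n)$.*

**Proof** Choose $\pi,\pi'$ attaining $Z_\Sigma(n)$. One of their two teaching sets contains a word $w$ in the symmetric difference of the languages, say $w\in L(\pi)\setminus L(\pi')$. Since $w\in L^{(|w|)}(\pi)$, we have $|w|\ge z(\pi,\pi')$. ■

## 4. Adding a Single Equal-Length Constraint

All our constructions use patterns of the form
$$p=\Delta\,\beta_1\,\Delta\,\beta_2\cdots\beta_t\,\Delta,\qquad \Delta=s_1s_2s_3s_4,$$
where the variables $s_i$ occur only in the copies of $\Delta$. We call the $\beta_i$ *segments* and write them with the following conventions.

- For a group $G$, each symbol $[G]$ stands for a new variable of $G$ that occurs once in $p$. Thus $[G]^h$ consists of $h$ distinct variables.
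- Each symbol $\ast$ stands for a new *free* variable, which occurs once and is alone in its group.
- An explicitly named variable is alone in its group unless stated otherwise.

Given $\theta$, we will look for a substitution $\theta'$ that generates the same word. We say that $\theta'$ *matches* $\beta_i$ if $\theta'(\beta_i)=\theta(\beta_i)$. A group *grows* by its length under $\theta'$ minus its length under $\theta$. If $\theta'$ agrees with $\theta$ on $\Delta$ and matches all segments, then $\theta'(p)=\theta(p)$.

A *length segment* contains only variables that occur once in $p$. It can be matched whenever the lengths prescribed for its variables have the correct sum.

We say that $\theta$ *marks* $p$ if $|\theta(\Delta)|=4$ and the word $\theta(\Delta)$ occurs in $\theta(p)$ only as the image of the $t+1$ copies of $\Delta$.

**Lemma 4** *If $\theta$ marks $p$ and $\theta'(p)=\theta(p)$, then $\theta'$ matches every segment.*

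**Proof** The word $\theta'(\Delta)$ is a prefix of $\theta(p)$ of length at least 4, so it begins with $\theta(\Delta)$. Its $t+1$ copies therefore start exactly at the $t+1$ occurrences of $\theta(\Delta)$. The last copy ends the word, so $\theta'(\Delta)=\theta(\Delta)$. The claim follows. ■

Take groups $B,C,P,Q,D_1,\dots,D_m$, and abbreviate
$$\mathbb U=[C]\,[B]^2\,[P]^2\,[Q]^3,$$
with new variables at each use. Suppose the first two segments of $p$ are
$$\beta_1=[B]\ast,\qquad \beta_2=[D_1]\cdots[D_m]\,\mathbb U.$$
Let $\pi=(p,R)$, where $R$ induces the stated groups. Obtain $\pi'$ by adding to $R$ one pair that joins $B$ and $C$. We call $(\pi,\pi')$ a *switch pair*. Clearly $L(\pi')\subseteq L(\pi)$.

A legal substitution for $\pi$ is *critical* if $C$ has length 2 and $B$ has length 1. The next lemma shows that in this case the added constraint forces one of the groups $D_i$ to grow.

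**Lemma 5** *Let $(\pi,\pi')$ be a switch pair and let $\theta$ be legal for $\pi$.*

*(a) One can give $B$ and $C$ length 1, match $\beta_1$, and choose lengths for $P$ and $Q$ so that $\mathbb U$ becomes one letter shorter if $\theta$ is critical, and keeps its length otherwise.*

*(b) Suppose $\theta$ is critical, marks $p$, and gives length 1 to $P$, $Q$, all $D_i$, and the free variable in $\beta_1$. If $\theta'$ is legal for $\pi'$ and $\theta'(p)=\theta(p)$, then $B,C,P,Q$ have length 1 under $\theta'$. Moreover, exactly one $D_i$ grows, and it grows by 1.*

**Proof** (a) The free variable in $\beta_1$ takes the letters released by $[B]$. If $B$ and $C$ have lengths $b$ and $c$ under $\theta$, shrinking them shortens $\mathbb U$ by $e=(c-1)+2(b-1)$. We have $e=1$ exactly if $\theta$ is critical, and then we leave the lengths of $P$ and $Q$ unchanged. Otherwise $e=2i+3j$ for some $i,j\in\mathbb N$, and we let $P$ grow by $i$ and $Q$ by $j$.

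(b) By Lemma 4, $\theta'$ matches both segments. Since $|\theta(\beta_1)|=2$, the joined group $B\cup C$ has length 1. Next, $|\theta(\beta_2)|=|\beta_2|+1$. The extra letter cannot go to $P$ or $Q$, since each has several variables in $\beta_2$. So it goes to one $D_i$. ■

## 5. Finite Alphabets

**Theorem 6** *Let $\Sigma$ be finite with $|\Sigma|\ge2$. Then equivalence of mixed patterns over $\Sigma$ is undecidable, even for terminal-free patterns of which one is obtained from the other by adding a single equal-length constraint. Moreover, $Z_\Sigma$ has no computable upper bound.*

We start from a theorem of Conway (1972). Consider functions $g$ from positive integers to positive integers for which $g(n)/n$ is periodic. Given such a function, by its period and list of ratios, and a number $n_0$, it is undecidable whether the sequence $n_{i+1}=g(n_i)$ reaches 1.

Throughout this section, let $j=|\Sigma|-1$ and $\tau=101$.

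**Lemma 7** *The following problem is undecidable. Given a finite set $\Gamma$ of patterns with $11\in\Gamma$, and a word $\sigma=10^{n_0}1$ with $n_0\ge1$, is there a word $w$ with $|w|\ge j$ such that $\sigma w\tau$ avoids $\Gamma$?*

**Proof** Take an instance $(g,n_0)$ of Conway's problem. We may assume that the sequence does not reach 1 within $|\Sigma|$ steps, since this can be checked.

Let $\mu\ge3$ be a period of $g(n)/n$. For $0\le r<\mu$, write $g(\mu h+r)=a_rh+b_r$, with integers $a_r\ge1$ and $b_r\ge0$. Let $\Gamma$ contain $11$, every letter other than $0$ and $1$, and, for each $r$, the patterns
$$
\begin{aligned}
&1\,y^\mu\,0^r\,1\,y^{a_r}\,0^{b_r+1},\\
&1\,y^\mu\,0^r\,1\,y^{a_r}\,0^{i}\,1 &&(0\le i<b_r),\\
&1\,y^\mu\,\bar y^{\,\mu}\,0^{\mu+r}\,1\,y^{a_r}\,0^{i}\,1 &&(0\le i<a_r).
\end{aligned}
$$
Here $y$ and $\bar y$ are variables. Also include the patterns obtained by deleting all occurrences of one or both variables.

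Suppose the variables receive only zeros. Then these patterns describe a run of $n=\mu h+r$ zeros followed by a run of $n'$ zeros, where, respectively,
$$n'>g(n),\qquad a_rh\le n'<g(n),\qquad n'<a_rh.$$
Together they describe exactly the cases $n'\ne g(n)$.

If $\sigma w\tau$ avoids $\Gamma$, it therefore has the form $10^{n_0}10^{n_1}1\cdots10^{n_t}1$ with $n_{i+1}=g(n_i)$ and $n_t=1$.

Conversely, suppose the sequence first reaches 1 at step $t$. The word just displayed has the form $\sigma w\tau$ with $|w|\ge j$, and the numbers $n_0,\dots,n_t$ are distinct. The cube of a word containing a $1$ has two occurrences of the same factor $10^i1$, so no such cube occurs in $\sigma w\tau$. As $\mu\ge3$, any instance of a pattern in $\Gamma$ would have to give only zeros to its variables. Hence $\sigma w\tau$ avoids $\Gamma$. ■

**Proof of Theorem 6** Given $\Gamma$ and $\sigma$, we construct a terminal-free switch pair that is non-equivalent exactly if a word $w$ as in Lemma 7 exists.

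*Construction.* Let $v$ be a word of length $j$ listing the letters other than $1$. The word $F=\sigma v\tau$ contains every letter and has no factor $11$. Put $k=|\sigma|$, $f=|F|=k+j+3$, and $K=k+j+4$. Define
$$
\begin{aligned}
S&=x_1\cdots x_k\,u_1\cdots u_j\,c_1\cdots c_K,\\
S'&=x_1\cdots x_k\,u'_1\cdots u'_j\,c_1\cdots c_K,
\end{aligned}
$$
where $c_1,\dots,c_K\in C$. Each of these strings has $2K-4$ variables, and all its copies in $p$ use the same variables.

For a critical $\theta$, the *text* $T$ of $S$ is $\theta(x_1\cdots x_ku_1\cdots u_j)$ followed by the first three letters of $\theta(c_1\cdots c_K)$. The text $T'$ of $S'$ is defined in the same way.

After $\beta_1$ and $\beta_2$, the pattern contains a list of *tests*. Test number $i$ consists of one or two segments of the form
$$[D_i]^{|\gamma|+1}\ast\gamma\ast S\qquad\text{or}\qquad[D_i]^{|\gamma|+1}\ast\gamma\ast S',$$
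where $\gamma$ is a string of variables that occur in no other test. We speak of a segment *for $\gamma$ on $S$*, or *on $S'$*. There are three kinds of tests.

1. One test has a segment on $S$ for a string of $f+1$ distinct variables.
2. For each pair of positions at which $F$ has different letters, a test has a segment on $S$ for a string of $f$ variables. These are distinct, except that the two chosen positions carry the same variable.
3. For each $\gamma\in\Gamma$, take new variables $z_a$ for $a\in\Sigma$. Let $\hat\gamma$ and $\hat F$ result from replacing each letter $a$ by $z_a$. The test has a segment for $\hat\gamma$ on $S'$ and a segment for $\hat F$ on $S$.

A test *succeeds* for a critical $\theta$ if a single substitution maps the string $\gamma$ of each of its segments to a factor of the corresponding text.

*If no word $w$ exists, the patterns are equivalent.* We first show that some test succeeds for every critical $\theta$. We have $|T|\ge f$, and if $|T|>f$, the first test succeeds.

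Suppose that $|T|=f$ and no test of the second kind succeeds. Then positions with different letters in $F$ have different letters in $T$. Since $F$ contains all letters, $T=\rho(F)$ for a permutation $\rho$ of $\Sigma$. In particular, $\theta(x_1\cdots x_k)=\rho(\sigma)$, and $\theta(c_1\cdots c_K)$ begins with $\rho(\tau)$.

Thus $T'=\rho(\sigma w\tau)$ for some $w$ with $|w|\ge j$. By assumption, $\sigma w\tau$ contains an instance of some $\gamma\in\Gamma$. The test for $\gamma$ then succeeds, with $z_a\mapsto\rho(a)$.

Now let $\theta$ be any legal substitution for $\pi$. We construct $\theta'$, starting with Lemma 5(a). If $C$ already has length 1, then $\theta$ is not critical, and we leave all test segments unchanged.

Otherwise, assign the last $2K-4$ letters of $\theta(c_1\cdots c_K)$ to the variables of $S$, one each, and likewise to those of $S'$. These assignments agree on the common variables. In each test segment, the free variable preceding $S$ or $S'$ takes the released letters. This matches all test segments. If $\theta$ is not critical, $\beta_2$ is matched too, and we are done.

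If $\theta$ is critical, choose a successful test $i$ and let $D_i$ grow by 1, which matches $\beta_2$. Redefine $\theta'$ on the segments of this test as follows. The string $[D_i]^{|\gamma|+1}$ takes $|\gamma|+1$ additional letters. This leaves at least one letter of $\theta(\ast\gamma\ast)$ before the text. Map $\gamma$ to its factor of the text, and let the two free variables fill the gaps. The second gap is non-empty because it contains the fourth letter of $\theta(c_1\cdots c_K)$.

In all cases, $\theta'$ is legal for $\pi'$ and $\theta'(p)=\theta(p)$.

*If a word $w$ exists, the patterns are not equivalent.* Choose a critical $\theta$ with
$$
\begin{gathered}
\theta(x_1\cdots x_k)=\sigma,\qquad \theta(u_1\cdots u_j)=v,\qquad \theta(u'_1\cdots u'_j)=w,\\
\theta(c_1\cdots c_K)=\tau\,0^{2K-3},\qquad \theta(\Delta)=0110.
\end{gathered}
$$
Map the remaining variables of $C$ to $00$ and all other variables to $0$. No segment image contains $11$, so $\theta$ marks $p$. The texts are $T=F$ and $T'=\sigma w\tau$.

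Suppose $\theta'$ is legal for $\pi'$ and $\theta'(p)=\theta(p)$. By Lemmas 4 and 5(b), it matches all segments, and some $D_i$ has length 2. Consider a segment of test $i$.

- Exactly $2|\gamma|+3$ letters of its image precede the text, and $\theta'([D_i]^{|\gamma|+1}\ast)$ has at least that length.
- Exactly $2K-3$ letters follow the text, and $2K-3$ variables follow $\gamma$.

So $\theta'(\gamma)$ lies inside the text, and test $i$ succeeds. For the first kind of test, this is impossible by length. For the second kind, it would make two different letters of $F$ equal. For the third kind, the segment for $\hat F$ forces $\theta'(z_a)=a$ for all $a$. Then $\sigma w\tau$ contains an instance of a pattern in $\Gamma$, which is again impossible. Hence $\theta(p)\notin L(\pi')$.

This proves undecidability. Finally, membership in mixed pattern languages is decidable, and the sets $L^{(z)}(\pi)$ are finite and computable. A computable upper bound on $Z_\Sigma$ would therefore turn (∗) into a decision procedure for equivalence. ■

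## 6. Infinite Alphabets

The preceding proof needs a word that contains every letter. Without such a word, equivalence becomes decidable, yet short substitutions are still far from sufficient.

**Theorem 8** *Let $\Sigma$ be countably infinite. Then equivalence of mixed patterns over $\Sigma$ is coNEXP-complete, and*
$$2^{2^{\Omega(n)}}\le Z_\Sigma(n)\le 2^{2^{n^{O(1)}}}.$$
*Both the hardness and the lower bound hold for terminal-free patterns of which one is obtained from the other by adding a single equal-length constraint.*

A *$\forall\exists$-sentence* has the form $\forall\vec n\,\exists\vec x\,\varphi$, where the variables range over $\mathbb N$ and $\varphi$ is a Boolean combination of linear equations and inequalities. We use three known facts.

- **(F1)** Deciding the truth of $\forall\exists$-sentences is coNEXP-complete (Haase, 2014).
- **(F2)** A false $\forall\exists$-sentence of length $s$ has a counterexample $\vec n$ with entries at most $2^{2^{s^{O(1)}}}$ (Weispfenning, 1990; see also Haase, 2014).
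- **(F3)** If an integer system $A\vec x=\vec b$ has a solution over $\mathbb N$, it has one with entries at most $2^{s^{O(1)}}(1+\|\vec b\|_1)$, where $s$ is the encoding length of $A$ (von zur Gathen and Sieveking, 1978).

Call a substitution *generic* if no letter occurs twice among the words assigned to the distinct variables, and none of these letters is a terminal of the patterns under consideration.

**Lemma 9** *Given mixed patterns $\pi,\pi'$, one can compute in polynomial time a $\forall\exists$-sentence that is true exactly if $L(\pi)\subseteq L(\pi')$. Its counterexamples are the length vectors of the generic legal substitutions for $\pi$ that generate words outside $L(\pi')$.*

**Proof** Let $\pi=(p,R)$ and $\pi'=(p',R')$. Every word generated by $\pi$ is the image of a generic word, with the same length vector, under a letter-to-letter map fixing the terminals. Such maps preserve membership in $L(\pi')$. So it suffices to consider one generic word for each legal length vector.

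The sentence says that for every legal length vector for $\pi$, there is a legal length vector for $\pi'$ satisfying three conditions:

1. The total lengths agree.
2. Each terminal of $p'$ is placed on an equal terminal of $p$.
3. Any two occurrences of a variable of $p'$ cover equal factors of the generic word.

All starting positions of symbols are linear terms in the lengths, so the first two conditions are easily expressed.

For the third, let $t_a$ be the starting position of the $a$th symbol of $p$, and let $t_{|p|+1}$ be the position following the word. Each letter of the generic word determines the symbol it stems from and its offset within that symbol's image. Hence the factors of length $\ell\ge1$ starting at $i$ and $i'$ are equal exactly if there are equal substrings $p[a..b]$ and $p[a'..b']$ with
$$t_a\le i,\qquad i+\ell\le t_{b+1},\qquad i-t_a=i'-t_{a'}.$$
This is a disjunction of polynomial size. ■

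For the lower bounds, we reverse this translation. A *positive formula* has *inputs* $n_1,\dots,n_k$ and *unknowns*, all ranging over $\mathbb N$. It is built by $\wedge$ and $\vee$ from equations whose sides are possibly empty sums of inputs, unknowns and the constant 1. Coefficients are written by repetition, and the *size* of the formula is its number of symbols.

A *solution* for $\vec n$ is a satisfying assignment to the unknowns. It is *small* if all its values are at most
$$M=1+n_1+\dots+n_k.$$

**Lemma 10** *From a positive formula $\varphi$ of size $s$ with $k\ge1$ inputs, one can compute in polynomial time a terminal-free switch pair $(\pi,\pi')$ of length $O(ks)$ with the following properties.*

*(a) For every $z\ge1$, if each $\vec n\in\{0,\dots,z-1\}^k$ has a small solution, then $L^{(z)}(\pi)\subseteq L(\pi')$.*

*(b) If some $\vec n$ has no solution, then $L(\pi)\ne L(\pi')$.*

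**Proof** *Removing the connectives.* We first replace $\varphi$ by a system of equations and *guards* of the form $x\cdot f=0$. Introduce an unknown $f_\chi$ for each occurrence of a subformula $\chi$, and require $f_\varphi=1$.

- If $\chi=\chi_1\wedge\chi_2$, require $f_{\chi_1}=f_\chi$ and $f_{\chi_2}=f_\chi$.
- If $\chi=\chi_1\vee\chi_2$, require $f_{\chi_1}+f_{\chi_2}=f_\chi$.
- If $\chi$ is an equation with $h$ terms, add $h$ new unknowns to each side and require the resulting equation. For each new unknown $x$, add the guard $x\cdot f_\chi=0$.

In any solution of this system, all $f_\chi$ are 0 or 1, and $f_\chi=1$ implies $\chi$. So the solution satisfies $\varphi$. Conversely, a small solution of $\varphi$ extends to a small solution of the system. Choose the $f_\chi$ from the top down so that only true subformulas receive 1. An equation receiving 0 can be balanced by its new unknowns, since its sides differ by at most $hM$. The system has size $O(s)$.

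*The pattern.* Take $m=1$ and write $D=D_1$. Introduce a group $N_i$ for each input $n_i$ and a group $G_x$ for each unknown $x$. Abbreviate
$$\mathbb M=\mathbb U\,[N_1]\cdots[N_k],$$
with new variables at each use.

For each equation $E_1=E_2$ of the system, with $h$ terms, take a new group $H$ and two length segments. The first consists of:

- one variable $[H]$ and $h$ copies of $\mathbb M$;
- one $[G_x]$ for each occurrence of an unknown $x$ in $E_1$;
- one $[N_i]$ for each occurrence of $n_i$ in $E_2$, and one $\mathbb U$ for each constant 1 in $E_2$.

The second segment is defined in the same way, with $E_1$ and $E_2$ exchanged.

Suppose $\mathbb U$ shrinks by 1, each $N_i$ shrinks by $n_i$, each $G_x$ grows by $x$, and $H$ grows by $\eta$. Let $E^{\rm u}$ be the sum of the unknowns in $E$, and $E^{\rm c}$ the sum of its other terms. Then the two segments keep their lengths exactly if
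$$\eta+E_1^{\rm u}=hM+E_2^{\rm c},\qquad \eta+E_2^{\rm u}=hM+E_1^{\rm c}.\tag{1}$$
These equations imply $E_1=E_2$. Conversely, a small solution of $E_1=E_2$ satisfies (1) for some $\eta\ge0$.

Next, for groups $G$ and $G'$, define the *jump* $J(G,G')$ to be the pair of segments
$$
\begin{aligned}
[G]\ast{}&y\,[N_1]\cdots[N_k]\ast c_1\cdots c_{k+2}\ast[G'],\\
\ast\,&y\,[N_1]\cdots[N_k]\ast c_1\cdots c_{k+2}\ast{}.
\end{aligned}
$$
Here $y$ and $c_1,\dots,c_{k+2}\in C$ are new variables shared by just these two segments. We will see that if $G$ grows, then $y$ has to move into the image of $c_1\cdots c_{k+2}$, where there is barely enough room.

Include $J(G_x,G_f)$ for each guard $x\cdot f=0$. Also include $J(D,G_0)$ for a new group $G_0$. The resulting pattern has length $O(ks)$.

*Proof of (a).* Let $\theta$ be legal for $\pi$, with all lengths at most $z$. Start with Lemma 5(a).

If $\theta$ is not critical, keep the lengths of all $D,N_i,G_x,G_0,H$. Then $\beta_2$ and all equation segments can be matched. In each jump, assign the first $k+2$ letters of $\theta(c_1\cdots c_{k+2})$ to $c_1,\dots,c_{k+2}$. In both segments, the next free variable takes the released letters.

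If $\theta$ is critical, let $n_i+1$ be the length of $N_i$, and take a small solution of the system for $\vec n$. Give every $N_i$ length 1. Let $D$ grow by 1, each $G_x$ by $x$, and each $H$ by the amount in (1). Keep the length of $G_0$. Then $\beta_2$ and all equation segments can be matched.

In each jump $J(G,G')$, the group $G$ now grows by at most $M$, the group $G'$ grows by at most 1, and at least one of them does not grow. There are two cases.

- Suppose $G$ does not grow. Keep the images of $y$ and of everything to its left. The middle free variables take the letters released by the $N_i$. Treat $c_1,\dots,c_{k+2}$ as before. This releases enough letters for the growth of $G'$.
- Suppose $G$ grows. In both segments, assign the $2k+4$ letters of $\theta(c_1\cdots c_{k+2})$ to the $2k+4$ variables from $y$ to $c_{k+2}$, one each. The first free variable takes all earlier letters not used by $[G]$. At least one remains, because $\theta(\ast y[N_1]\cdots[N_k]\ast)$ has more than $M$ letters.

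In all cases we obtain $\theta(p)\in L(\pi')$.

*Proof of (b).* Suppose $\vec n$ has no solution. Take a generic $\theta$ that gives length 2 to $C$, length $n_i+1$ to $N_i$, and length 1 to all other variables. It is critical and marks $p$. Assume that $\theta'$ is legal for $\pi'$ and $\theta'(p)=\theta(p)$. By Lemma 4, it matches all segments. Only $C$ and the $N_i$ can shrink.

We claim that if $G$ grows in a jump $J(G,G')$, then $G'$ and all $N_i$ have length 1 under $\theta'$. In the image of the first segment, $\theta'(y)$ starts at position 4 or later, whereas the letter $\theta(y)$ occurs only at position 3. The first letter of $\theta'(y)$ also occurs in the image of the second segment. By genericity, it must therefore belong to $\theta(c_1\cdots c_{k+2})$.

From that letter to the end of the first segment's image, there are at most $2k+6$ letters. From $y$ to the end of the segment, there are exactly $2k+6$ variables. Each of them thus receives one letter, which proves the claim.

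By Lemma 5(b), $\mathbb U$ shrinks by 1 and $D$ grows. The claim for $J(D,G_0)$ shows that each $N_i$ shrinks by $n_i$. Let each unknown $x$ take the value by which $G_x$ grows. These values satisfy the equations by (1), and the guards by the claim. So $\vec n$ has a solution, a contradiction. ■

**Proof of Theorem 8** Apply Lemma 9 to both inclusions. Membership in coNEXP follows from (F1), and the upper bound on $Z_\Sigma$ from (F2).

*The lower bound.* We use the standard fact that short formulas can express non-divisibility by exponentially large numbers. For $d\ge3$, let $\varphi_d$ have one input $n$ and be the conjunction of
$$m_0=0,\qquad t_0=0,\qquad r+r'=m_d,\qquad n+2=2q+t_d+r,$$
and, for $1\le i\le d$,
$$(m_i=2m_{i-1}\wedge t_i=2t_{i-1})\ \vee\ (m_i=2m_{i-1}+1\wedge t_i=2t_{i-1}+q).$$
These conditions allow any $m_d<2^d$ and force $t_d=m_dq$. They therefore say that
$$n+3=(m_d+2)q+(r+1),\qquad 1\le r+1\le m_d+1.$$
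So $n$ has a solution exactly if some integer between 2 and $2^d+1$ does not divide $n+3$. The least non-divisor is at most $n+2$. Choosing it gives $m_d\le n$ and $q\ge1$, and hence a small solution.

Let $\lambda=\operatorname{lcm}(1,\dots,2^d+1)$. Every $n<\lambda-3$ has a small solution, while $n=\lambda-3$ has none. Lemma 10 yields non-equivalent patterns of length $O(d)$ with $z(\pi,\pi')\ge\lambda-2$. Since $\operatorname{lcm}(1,\dots,h)\ge2^h$ for $h\ge9$ (Nair, 1982), this is at least $2^{2^d}$.

*Hardness.* Consider a sentence $\forall\vec n\,\exists\vec x\,\varphi$. We may assume that $\varphi$ is a positive formula. Indeed, negations can be pushed to the atoms, inequalities and disequalities expressed with additional unknowns, and binary coefficients expanded by repeated doubling.

Write $\|\vec n\|=n_1+\dots+n_k$. Any solution of $\varphi$ satisfies some set of its equations whose conjunction implies $\varphi$. By (F3), there is thus an exponent $b$, polynomial in the size of $\varphi$, such that every solvable $\vec n$ has a solution with values at most $2^b(1+\|\vec n\|)$.

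Add an input $n_0$, and let $\psi$ be the following formula with new unknowns:
$$r_0=n_0\ \wedge\ \bigwedge_{i=1}^{b}\bigl(r_{i-1}=2r_i\vee r_{i-1}=2r_i+1\bigr)\ \wedge\ r_b+r'=\|\vec n\|.$$
It has a solution exactly if $n_0<2^b(1+\|\vec n\|)$, and that solution is small. Apply Lemma 10 to $\varphi\vee\psi$.

If the sentence is true, every input vector has a small solution. It comes from $\psi$ when $n_0<2^b(1+\|\vec n\|)$, and from $\varphi$ otherwise. So the patterns are equivalent. If the sentence is false, a counterexample $\vec n$ together with a sufficiently large $n_0$ has no solution, and the patterns are not equivalent. Hardness now follows from (F1). ■

## 7. A Note on the Reversal Relation

The lower bounds do not require equality to be available as a relation.

**Corollary 11** *Consider terminal-free patterns without repeated variables, constrained by reversal and equal length. Over every finite alphabet of size at least 2, their equivalence problem is undecidable, and no computable function of the pattern length serves as $z$ in (∗). Over a countably infinite alphabet, equivalence is coNEXP-hard, and (∗) requires $z\ge2^{2^{\Omega(n)}}$ for patterns of length at most $n$.*

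**Proof** We use the mirror construction of Jansen et al. (2025, Proposition 7). Replace a terminal-free mixed pattern $\pi$ with string $p_1\cdots p_n$ by
$$y_1\cdots y_n\,\tilde y_n\cdots\tilde y_1.$$
Require $y_i$ to be the reversal of $\tilde y_j$ whenever $p_i=p_j$, including when $i=j$. Require $y_i$ and $y_j$ to have equal length whenever $p_i$ and $p_j$ are in the same group.

The new pattern generates exactly the words $ww^{\rm rev}$ with $w\in L(\pi)$. The same correspondence holds for $L^{(z)}(\pi)$. Since $w\mapsto ww^{\rm rev}$ is injective, the claims follow from Theorems 6 and 8. ■

## 8. Conclusions

Equality and equal length each admit an equivalence test with substitutions of length at most 2, over alphabets of size at least 3. Their combination admits no computable bound over any finite alphabet of size at least 2, and requires doubly exponential length over an infinite alphabet. By Proposition 3, the same lower bounds apply to the words in non-clashing teaching sets.

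Our constructions use two relations at once, so they do not settle the conjecture of Holte et al. on reversal alone. They do show that it cannot be extended to reversal combined with equal length, however large the alphabet is. Two further questions are whether the upper bound in Theorem 8 can be lowered to $2^{2^{O(n)}}$, and how many groups containing more than one variable are needed for undecidability.

## References

D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.

J.H. Conway. Unpredictable iterations. In *Proc. 1972 Number Theory Conference*, University of Colorado, pages 49–52, 1972.

D.D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. *Inf. Comput.*, 208:83–96, 2010.

M. Geilke and S. Zilles. Learning relational patterns. In *ALT*, pages 84–98, 2011.

C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In *CSL-LICS*, 2014.

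R.C. Holte, S.M. Mousawi, and S. Zilles. Distinguishing relational pattern languages with a small number of short strings. In *ALT*, PMLR 167, pages 498–514, 2022.

K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenhöft. An analysis of decision problems for relational pattern languages under various constraints. arXiv:2512.07476, 2025.

T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *J. Comput. Syst. Sci.*, 50:53–63, 1995.

D.G. Kirkpatrick, H.U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, pages 506–528, 2019.

S.M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.

M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly*, 89:126–129, 1982.

D. Nowotka and M. Wiedenhöft. The equivalence problem of E-pattern languages with length constraints is undecidable. arXiv:2411.06904, 2024.

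A. Saarela. Hardness results for constant-free pattern languages and word equations. In *ICALP*, 2020.

J. von zur Gathen and M. Sieveking. A bound on solutions of linear integer equalities and inequalities. *Proc. Amer. Math. Soc.*, 72:155–158, 1978.

V. Weispfenning. The complexity of almost linear Diophantine problems. *J. Symb. Comput.*, 10:395–403, 1990.
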